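# Gradient Selection beyond Pairing: The Constraint Matrices for which the Decomposition Method Always Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** List proved the convergence of gradient selection for convex quadratic problems that are decomposable by pairing. His rule compares violations of the KKT-conditions by means of arbitrarily chosen representatives, and every choice works. Once pairs are replaced by circuits, the rule makes sense for any constraint matrix $A$. We determine all $A$ for which it converges whatever the representatives are. If $\dim\ker A\ge 4$, these are exactly the matrices that become decomposable by pairing when duplicate variables are eliminated. We also find all exceptions in lower dimension, and show that for finite termination there are none. Finally, the 1-norm is the only symmetric norm that yields suitable representatives for every matrix.

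## 1 Introduction

Training a support vector machine (SVM) amounts to minimizing a convex quadratic function under box constraints and linear equations $Ax=d$. The decomposition method does this by optimizing over a small working set of variables at a time. Gradient selection [1] chooses the variables that violate the KKT-conditions most. It takes into account which bounds are active, but ignores the distance to the others. Its steps can therefore be arbitrarily short, and feasible direction methods with this defect may stall at non-optimal points [2].

For a single equation, stalling was excluded by Lin [3]. Keerthi and Gilbert [4] proved termination even for arbitrary pairs whose violation exceeds a tolerance (see also [5]). List [6] extended Lin's theorem to problems *decomposable by pairing*. He later characterized the problems for which working sets of size two suffice [7]. List and Simon obtained rates for steepest descent on a subclass of problems [8]. For general $A$ they obtained rates with a selection that does use the distances to the bounds [9].

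Related results exist for linear objectives. Augmentation along circuits that are steepest in the 1-norm terminates, by a theorem going back to Bland [10, 11]. Arbitrary augmenting paths in a network need not terminate. Zwick [12] found the smallest such networks for maximum flow, and Backman and Huynh [13] showed that augmenting paths can simulate the Euclidean algorithm.

### 1.1 Aim of this paper

The algorithm of [6] begins with an arbitrary choice of one representative in each class of proportional columns of $A$. This choice determines how violations in different classes are weighed against each other. It affects the iterates, but never the convergence.

For general $A$, the minimal sets that witness a violation of the KKT-conditions are the supports of circuits. Comparing them again requires representatives. We ask:

> For which matrices $A$ does gradient selection converge for every choice of representatives?

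Circuits always suffice as working sets, so the obstruction studied in [7] is absent. One might therefore expect a much larger class than that of [6], for example all totally unimodular matrices. We show that List's condition is necessary, up to duplicate variables and explicit exceptions of dimension at most three (Theorem 2). The termination theorem of Keerthi and Gilbert extends to precisely the same class, now without the exceptions (Theorem 3). For non-separable matrices that are not regular, selecting several circuits at once does not help (Theorem 4). Normalizing by the Euclidean or the maximum norm fails as well (Theorem 5).

The earlier convergence results give sufficient conditions or individual counterexamples. To our knowledge, no classification of the matrices was known, even for linear objectives.

## 2 Definitions and Notations

### 2.1 Notations

A *problem with matrix* $A\in\mathbb R^{n\times m}$ has the form
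$$\min_x\ f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad l\le x\le u,\quad Ax=d .\tag{1}$$
Here $Q$ is positive semi-definite, the bounds are finite and the feasible region is non-empty. The optimal value is $f^*$. Unmarked norms are Euclidean.

Put $W=\ker A$ and $\delta=\dim W$, and let $\phi_i$ be the linear form $w\mapsto w_i$ on $W$. A *section* of $W$ is a subspace $\{w\in W: w_Y=0\}$, where $Y$ is a set of indices.

A *circuit* is a non-zero vector of $W$ with inclusion-minimal support. We use the following standard facts [14].

- Circuits with the same support are proportional.
- A non-zero $g\in W$ is a circuit iff the forms $\phi_i$ vanishing at $g$ have rank $\delta-1$.
- The circuits of a section are the circuits of $W$ lying in it.
- Every $w\in W$ is a sum of circuits whose non-zero entries have the same signs as the corresponding entries of $w$.

### 2.2 Representatives, Subproblems and Decomposition

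**Definition 1.** A *system of representatives* is a set $G$ consisting of two opposite circuits $\pm g$ for each circuit support. We call $g\in G$ *feasible* at a feasible point $x$ if $x+tg$ is feasible for some $t>0$. Its *violation* is
$$v(x,g)=-\nabla f(x)^\top g .$$
It is *violating* if it is feasible and $v(x,g)>0$. Let $\sigma_G(x)$ be the largest violation of a violating $g\in G$, or $0$ if there is none.

Let $x^*$ be optimal, and write $x^*-x=\sum_j\alpha_jg^j$ with $\alpha_j>0$ and sign-compatible $g^j\in G$. Each $g^j$ is feasible at $x$, and $\sum_j\alpha_j\|g^j\|_1=\|x^*-x\|_1$. Convexity gives
$$f(x)-f^*\le \frac{\|u-l\|_1}{\min_{g\in G}\|g\|_1}\;\sigma_G(x).\tag{2}$$
In particular, $x$ is optimal iff $\sigma_G(x)=0$.

**Algorithm 1 (Decomposition along circuits).** Start at a feasible $x^0$. While $x^k$ is not optimal:

1. Choose a violating $g^k\in G$.
2. Obtain $x^{k+1}$ by solving (1) with all variables outside $\operatorname{supp}g^k$ fixed at their current values.

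A sequence produced in this way is a *run*. The subproblem in step 2 is one-dimensional. With $v_k=v(x^k,g^k)$ and $\bar t_k$ the largest feasible step length, we have
$$x^{k+1}=x^k+t_kg^k,\qquad t_k=\min\Big\{\bar t_k,\ \frac{v_k}{(g^k)^\top Qg^k}\Big\},\qquad f(x^k)-f(x^{k+1})\ge\tfrac12t_kv_k ,\tag{3}$$
where $v_k/0=\infty$.

A *rescaling* multiplies each variable by a non-zero constant. If the problem and $G$ are transformed together, violations and runs are preserved.

## 3 Gradient Selection

### 3.1 KKT-violating pairs

In [6], $A$ is called decomposable by pairing if pairwise independent columns are always independent. Apart from zero columns, which we admit, this says that every circuit has at most two non-zero entries.

Choose a representative column $a_r$ in each class of proportional columns, and define $\lambda_i$ by $\lambda_iA_i=a_r$. For $i\ne j$ in the same class, $g=\lambda_je_j-\lambda_ie_i$ is a circuit with
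$$v(x,g)=\lambda_i\nabla f(x)_i-\lambda_j\nabla f(x)_j .$$
This is the quantity maximized in [6]. A different choice of $a_r$ changes the lengths of these circuits by a common factor. A general matrix has no such classes of circuits, so Definition 1 lets each circuit have its own length.

### 3.2 Essential pairing and its obstructions

An index $i$ is *constant* if $\phi_i=0$. Two non-constant indices are *tied* if their forms are proportional. On the feasible region, each of two tied variables is an affine function of the other.

Keep one index from each class of tied indices, and project $W$ onto these coordinates. The projection is injective and maps the circuits onto the circuits of the image. Let $A^\circ$ be a matrix whose kernel is this image.

**Definition 2.** $A$ is *essentially decomposable by pairing* if every circuit of $A^\circ$ has at most two non-zero entries. $A$ is *regular* if, after a rescaling, every circuit is a multiple of a vector in $\{0,\pm1\}^m$.

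The first property implies the second. To see this, rescale so that proportional columns of $A^\circ$ are equal and tied indices have equal forms.

We need one classical result, due to Tutte and to Brylawski and Lucas [15, Sections 6.5 and 6.6]. *A real matrix is regular iff its column matroid has no $U_{2,4}$-minor.* In our terms, $A$ fails to be regular iff some two-dimensional section carries four pairwise independent forms $\phi_i$.

**Theorem 1.** *Suppose that $A$ is not essentially decomposable by pairing. After a rescaling, there are a section $V$ and an index set $Z$ such that $w\mapsto w_Z$ maps $V$ isomorphically onto $\mathbb R^Z$ and the following holds.*

**(I)** *If $A$ is not regular, then $|Z|=2$ and $V$ contains circuits $g,h$ with*
$$g_Z=(-1,1),\qquad h_Z=(\rho,-1),\qquad 0<\rho<1 .$$

**(II)** *If $A$ is regular, then $|Z|=3$ and $V$ contains circuits $g,h,h'$ with*
$$g_Z=(1,-1,-1),\qquad h_Z=(-1,1,0),\qquad h'_Z=(-1,0,1).$$

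*Proof.* (I) Let $V$ be a two-dimensional section with four pairwise independent forms. Their kernels are four distinct lines in $V$, each spanned by a circuit. Choose two lines that are neighbours in the cyclic order, and let $Z$ consist of the corresponding indices.

After sign changes, the other two lines avoid the open positive quadrant. They are then spanned by vectors with $Z$-coordinates $(-1,\alpha)$ and $(-1,\beta)$, where $0<\alpha<\beta$. Divide the second variable by $\alpha$ and put $\rho=\alpha/\beta$.

(II) We may assume that $A=A^\circ$ and that all circuits are multiples of $\{0,\pm1\}$-vectors. Gaussian elimination gives a partition $I\cup J$ of the indices with
$$W=\{w: w_I=Dw_J\}.$$
The vectors with $w_J=e_j$ are circuits, so $D$ has entries in $\{0,\pm1\}$. There are no constant or tied indices. Hence each row of $D$ has at least two non-zero entries, and no two rows are proportional.

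If the rows had disjoint supports, each column of $[\,\mathrm{Id}\ \ {-D}\,]$ would be a multiple of a unit vector, and $A$ would be decomposable by pairing. So two rows $r,r'$ have intersecting supports $S,S'$.

On $S\cap S'$ these rows agree up to a common sign. Otherwise there are $i,j\in S\cap S'$ with $r_ir'_j=-r_jr'_i$. Then $w_J=r_je_i-r_ie_j$ defines a circuit with entries of modulus $1$ and $2$, which is impossible. After sign changes, $r$ and $r'$ are therefore $0/1$-vectors, and $S\neq S'$.

We select three indices $j_1,j_2,j_3\in J$, and let $V$ be the section on which the other variables of $J$ vanish.

- If neither support contains the other, take $j_1\in S\cap S'$, $j_2\in S\setminus S'$ and $j_3\in S'\setminus S$. Put $y_i=w_{j_i}$.
- If, say, $S\subsetneq S'$, take distinct $j_1,j_2\in S$ and $j_3\in S'\setminus S$. Put $y_1=w_{j_1}+w_{j_2}$, $y_2=-w_{j_1}$ and $y_3=w_{j_3}$.

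In both cases $y_1,y_2,y_3$ are coordinates on $V$, and each of
$$y_1,\quad y_2,\quad y_3,\quad y_1+y_2,\quad y_1+y_3$$
is, up to sign, the restriction of some $\phi_i$. Let $Z$ consist of the indices of the first three, with signs adjusted. Each vector listed in (II) annihilates two independent forms among the five, so it is a circuit. ∎

### 3.3 Selection Algorithm

**Algorithm 2 (Gradient selection with respect to $G$).** In step 1 of Algorithm 1, choose a violating $g^k\in G$ with $v(x^k,g^k)=\sigma_G(x^k)$. Ties are broken arbitrarily.

In the setting of Section 3.1, this is the algorithm of [6] for working sets of size two.

We also consider *$p$-fold gradient selection*, modelled on the larger working sets of [1, 6]. It repeatedly adds a most violating circuit among those whose support is disjoint from the supports already chosen. It stops after $p$ circuits, or when none is left. The subproblem is then solved on the union of the supports.

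## 4 Convergence of the decomposition method

We say that gradient selection *converges* on a problem if each of its runs either ends at an optimal solution or has only optimal limit points. We call $A$ *safe* if this holds for every problem with matrix $A$ and every system of representatives.

**Theorem 2.** *A matrix $A$ is safe iff at least one of the following holds:*

1. *$A$ is essentially decomposable by pairing;*
2. *$\delta\le2$;*
3. *$\delta=3$ and $A$ is regular.*

*For every other $A$ there are a system $G$ and a problem with positive definite $Q$ and $l<u$ such that the iterates tend to a non-optimal point. This happens for a set of starting points of positive $\delta$-dimensional measure, however ties are broken.*

In particular, if $m\ge n+4$ and no two variables are tied, List's condition is necessary and sufficient.

Implementations stop when $\sigma_G(x^k)$ falls below a tolerance. For this stopping rule the low-dimensional exceptions disappear.

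**Theorem 3.** *The following are equivalent.*

(a) *$A$ is essentially decomposable by pairing.*

(b) *For every problem with matrix $A$, every $G$ and every $\tau>0$, no infinite run satisfies $v_k\ge\tau$ for all $k$.*

(c) *For every problem with matrix $A$ and positive definite $Q$, every $G$ and every $\tau>0$, each run of gradient selection reaches a point with $\sigma_G(x^k)<\tau$.*

(d) *For every problem with matrix $A$ and $Q=0$, every run is finite.*

For example, the totally unimodular matrix
$$\begin{pmatrix}1&1&0&0&1&1\\0&0&1&1&1&1\end{pmatrix}$$
is not safe. Without its last column it is safe, but the stopping rule may never be met.

For the incidence matrix of a network, tied arcs are arcs in series. Theorem 3 thus shows that cycle cancelling terminates, for all real data and all choices of negative cycles, iff every cycle meets at most two series classes.

Call $A$ *separable* if $W$ is the direct sum of two subspaces supported on complementary non-empty index sets.

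**Theorem 4.** *Let $A$ be neither regular nor separable, and let $\delta\ge3$. There are a system $G$, a problem with positive definite $Q$ and a starting point such that, for every $p$, the iterates of $p$-fold gradient selection tend to a non-optimal point.*

This covers every matrix with two rows and $m\ge5$ pairwise independent columns.

For unsafe matrices the representatives matter, and it is natural to fix them by a norm. A *symmetric norm* $N$ is a norm on the finitely supported real sequences that is invariant under permutations and sign changes. Let $G_N$ consist of the circuits with $N(g)=1$.

**Theorem 5.** *Gradient selection with respect to $G_N$ converges for all matrices and all problems iff $N$ is a multiple of the 1-norm. Every other symmetric norm fails on a problem in which $Q$ is the identity.*

The sufficiency of the 1-norm follows quickly from the known result for linear objectives. The new part is that all other norms fail.

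### 4.1 Technical Lemmata

The first lemma describes a run whose violations stay away from zero. The observation that such a run converges and eventually takes only maximal steps is due to Keerthi and Gilbert [4] in the case of one equation.

**Lemma 1.** *Suppose that an infinite run satisfies $v_k\ge\tau>0$ for all $k$. Then $x^k$ tends to a point $\bar x$. Put $y^k=x^k-\bar x$ and $\bar c=\nabla f(\bar x)$. After discarding finitely many iterations and changing the signs of some variables, there is a set $Z$ of non-constant, pairwise untied indices such that:*

(Z1) *$t_k=\bar t_k$, $t_k\to0$ and $\bar c^\top g^k<0$.*

(Z2) *$(x-\bar x)_Z\ge0$ for every feasible $x$.*

(Z3) *Every step $k$ is **blocked** by some $i\in Z$, meaning that $y_i^k>0=y_i^{k+1}$. Every $i\in Z$ blocks infinitely many steps.*

*Proof.* By (3), $\sum_k t_k<\infty$. Since $G$ is finite, $x^k$ converges. A step with $t_k<\bar t_k$ satisfies $t_k(g^k)^\top Qg^k\ge\tau$, which can happen only finitely often. Moreover $\bar c^\top g^k\le-\tau+o(1)$. This proves (Z1).

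Every late step thus moves a variable onto a bound. Let $Z'$ be the set of indices for which this happens infinitely often. For $i\in Z'$ we have $l_i<u_i$ and $\bar x_i\in\{l_i,u_i\}$. After a sign change, $\bar x_i=l_i$. Late in the run, no variable of $Z'$ is at its upper bound, and no other variable is moved onto a bound. Hence $Z'$ satisfies (Z2) and (Z3). Tied indices of $Z'$ block the same steps, so we may keep one from each class. ∎

If $A$ is regular, we rescale by positive factors and absorb the length of $g^k$ into $t_k$, so that $g^k\in\{0,\pm1\}^m$. This preserves (Z1)–(Z3). If $i$ blocks step $k$, then
$$g_i^k=-1\quad\text{and}\quad t_k=y_i^k .\tag{4}$$

**Lemma 2.** *If $A$ is essentially decomposable by pairing, there is no run as in Lemma 1.*

*Proof.* Each $g^k$ has at most two non-zero entries in $Z$. A step turns one positive entry of $y_Z^k$ into zero and changes at most one other entry. The number of positive entries therefore never increases, and is eventually constant.

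From then on, each step must raise a zero entry. By (4), $g_Z^k$ has one entry $-1$, one entry $+1$ and no other non-zero entries. So $\sum_{i\in Z}y_i^k$ is eventually a positive constant. This contradicts $y^k\to0$. ∎

**Lemma 3.** *If $\delta\le2$, the limit $\bar x$ in Lemma 1 is optimal.*

*Proof.* No index blocks two consecutive steps, so $Z$ contains two indices $i\ne j$. Their forms are independent, hence they are coordinates on $W$.

The sequence $\bar c^\top y^k$ decreases strictly to $0$, so all its terms are positive. By (Z3), there are vectors $y,y'$ among the $y^k$ with $y_i=0<y_j$ and $y'_j=0<y'_i$. By (Z2), for every feasible $x$ the vector $x-\bar x$ is a non-negative combination of $y$ and $y'$. Thus $\bar c^\top(x-\bar x)\ge0$, and $\bar x$ is optimal. ∎

**Lemma 4.** *If $\delta=3$ and $A$ is regular, the limit $\bar x$ in Lemma 1 is optimal.*

*Proof.* **Step 1: each iterate has exactly one zero in $Z$.** No $y^k$ is zero, by (Z3). No $y^k$ is a circuit either. Otherwise $y^k\in\theta\mathbb Z^m$ for some $\theta>0$. By (4) and induction, all later step lengths would be positive multiples of $\theta$, contradicting (Z1).

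Two forms indexed by $Z$ vanish simultaneously only at zero and at circuits. Hence, for $k\ge1$, the vector $y_Z^k$ has exactly one zero. Call its index $j_k$. Then $j_{k+1}\ne j_k$, and
$$g^k_{j_k}=1,\qquad g^k_{j_{k+1}}=-1 .\tag{5}$$
From now on we consider only $k\ge1$. If $|Z|=2$, then (5) makes $\sum_{i\in Z}y_i^k$ a positive constant. Thus $|Z|\ge3$.

**Step 2: relations among the forms of $Z$.** Every non-trivial linear relation among these forms has at least two positive and two negative coefficients. Indeed, it has at least two non-zero coefficients. If exactly one is positive, at index $i$, evaluate the relation at an iterate with $j_k=i$. If none is positive, evaluate it at any iterate. In both cases the value is negative, a contradiction. The same argument applies to the negated relation. In particular, any three of the forms are independent.

**Step 3: $|Z|=3$.** Any four of the forms, suitably numbered, satisfy
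$$\mu_1\phi_1+\mu_2\phi_2=\mu_3\phi_3+\mu_4\phi_4\qquad\text{with all }\mu_i>0 .$$
Take one form from each side, and a $\{0,\pm1\}$-circuit at which both vanish. By Step 2, the other two forms take values $\pm1$ there, so their coefficients agree. Hence all $\mu_i$ are equal. Consequently, any four entries in $Z$ of a $\{0,\pm1\}$-circuit have an even sum.

If $|Z|\ge5$, a circuit vanishing at two indices of $Z$ is non-zero at all the others. One zero entry and three non-zero entries then have an odd sum, a contradiction.

If $|Z|=4$, we have $\phi_1+\phi_2=\phi_3+\phi_4$. By (5), the side containing $j_k$ is non-negative at $g^k$. So $y_1^k+y_2^k$ is positive and non-decreasing, again a contradiction.

**Step 4: optimality.** Let $Z=\{1,2,3\}$, and write $\bar c^\top w=\sum_{i=1}^3\gamma_iw_i$ for $w\in W$. Since $y^k\to0$, some step lowers $y_1+y_2+y_3$. By (5), after renumbering, its direction $g$ has $g_Z=(-1,-1,1)$. By (Z1),
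$$\gamma_3<\gamma_1+\gamma_2 .\tag{6}$$

We claim that $\pm g$ are the only $\{0,\pm1\}$-circuits without a zero in $Z$. If $h$ were another, one of $g\pm h$ would have exactly one non-zero entry in $Z$, of modulus $2$. That vector is a circuit, so all its entries lie in $\{0,\pm2\}$. Then $g\equiv h\pmod 2$. Thus $g$ and $h$ have the same support, and $h=\pm g$, a contradiction.

The direction $-g$ is excluded by (Z1). So every step that does not use $g$ has $g_Z^k=e_{j_k}-e_{j_{k+1}}$, and therefore $\gamma_{j_k}<\gamma_{j_{k+1}}$. Steps with $j_k=1$ and with $j_k=2$ both occur, and by (5) they do not use $g$. Hence neither $\gamma_1$ nor $\gamma_2$ is maximal, that is, $\gamma_3>\gamma_1,\gamma_2$.

Now (6) gives $\gamma_1>\gamma_3-\gamma_2>0$, and likewise $\gamma_2>0$. So all $\gamma_i$ are positive. By (Z2), $\bar x$ is optimal. ∎

The next lemma turns the obstructions of Theorem 1 into runs of gradient selection. Case (II) borrows from [13] the idea of simulating the Euclidean algorithm. Here the directions cannot be chosen freely, and the quadratic term is used to force the right ones.

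**Lemma 5.** *Let $V$ and $Z$ be as in Theorem 1. There are a system $G$, a problem with positive definite $Q$ and $l<u$, and a set of starting points of positive $\delta$-dimensional measure, such that every run of gradient selection from these points has the following properties.*

1. *It is infinite, and $\sigma_G(x^k)\ge 3/4$ for all $k$.*
2. *It is also a run for a linear objective on the same feasible region.*
3. *If $\delta>|Z|$, it tends to a non-optimal point.*

*Proof.* Call the circuits listed in Theorem 1 *marked*. Put
$$\gamma=\frac{(2,\ 1+\rho)}{1-\rho}\ \text{ in case (I)},\qquad \gamma=(4,3,3)\ \text{ in case (II)}.$$
Then $-\gamma^\top z_Z=1$ for each marked circuit $z$, except that $-\gamma^\top g_Z=2$ in case (II).

Let $\pi:\mathbb R^m\to V$ be the linear map with $(\pi x)_Z=x_Z$. If $\delta>|Z|$, choose $w\in W$ with $w_Z=0$ and $\|w\|_\infty=1$. Otherwise put $w=0$. Consider
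$$f(x)=\gamma^\top x_Z+\tfrac12\|x_Z\|^2+\tfrac12\|x-\pi x-w\|^2$$
subject to $Ax=0$, with $0\le x_i\le1$ for $i\in Z$ and $-1\le x_i\le1$ otherwise. The Hessian is positive definite, because $x_Z=0$ and $x=\pi x$ imply $x=0$. The optimal value is $f(w)=0$.

Let $G$ contain the marked circuits and their negatives. Choose all other representatives so short that their violation is at most $1/4$ on the feasible region. Define
$$U=\{x\in W:\ x_Z\ge0,\ \ \gamma^\top x_Z<\varepsilon,\ \ \|x-\pi x\|<\varepsilon\},$$
with $\varepsilon<1/4$ so small that $\|x\|_\infty<1/2$ on $U$. This set has non-empty interior in $W$.

For $x\in U$ we have $\|x_Z\|_1<1/4$. For a marked circuit $z$, therefore,
$$v(x,z)=-\gamma^\top z_Z-x_Z^\top z_Z,\qquad |x_Z^\top z_Z|<\tfrac14 .\tag{7}$$
So whenever a marked circuit is feasible at $x\in U$, a marked circuit is selected. Moving along it leaves $x-\pi x$ unchanged and lowers $\gamma^\top x_Z$. By (7), the step ends exactly when a decreasing variable of $Z$ reaches zero, and it stays in $U$. It is also the step prescribed by the linear objective $\gamma^\top x_Z$. It remains to show that some marked circuit is always feasible.

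*Case (I).* Start in $U$ with $x_Z\ne0$. The first step leads to $x_Z=(a,0)$ or $x_Z=(0,a)$ with $a>0$. From then on exactly one marked circuit is feasible, and the run follows the pattern
$$(a,0)\to(0,a)\to(\rho a,0)\to\cdots$$

*Case (II).* Write $Z=\{1,2,3\}$. The circuit $g$ is feasible iff $x_2,x_3>0$, and by (7) it is then selected. The circuits $h,h'$ are feasible iff $x_1>0$, and $v(x,h')-v(x,h)=x_2-x_3$. For $a_0\ge0$ and $a>b>0$, the next two steps are therefore
$$(a_0,a,b)\to(a_0+b,\ a-b,\ 0)\to(0,\ a-b,\ a_0+b).$$
The case $b>a>0$ is symmetric.

For almost every point of $U$, the three coordinates are positive and linearly independent over $\mathbb Q$. After two steps we then have $x_1=0$, and $x_2,x_3$ are positive with irrational ratio. Each further pair of steps subtracts the smaller of $x_2,x_3$ from the larger. This never ends.

Properties 1 and 2 follow, and the run converges by Lemma 1. If $\delta>|Z|$, then $\|x^k-\pi x^k-w\|\ge3/4$ for all $k$. Hence $f(x^k)\ge9/32$, which proves property 3. ∎

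### 4.2 Proof of the Classification

*Proof of Theorem 2.* Assume one of conditions 1–3, and consider an infinite run of gradient selection. If $\inf_k\sigma_G(x^k)=0$, then (2) and the monotonicity of $f(x^k)$ give $f(x^k)\to f^*$. All limit points are then optimal. Otherwise Lemma 1 applies. Under condition 1 this contradicts Lemma 2. Under condition 2 or 3 the limit is optimal by Lemma 3 or Lemma 4.

Now assume that all three conditions fail. If $A$ is not regular, Theorem 1 gives $|Z|=2<\delta$. If $A$ is regular, it gives $|Z|=3<\delta$. In both cases Lemma 5 provides the counterexample. ∎

*Proof of Theorem 3.* Lemma 2 shows that (a) implies (b), and (b) clearly implies (c). It also implies (d), since for $Q=0$ the violations take only finitely many positive values. If (a) fails, Theorem 1 and properties 1 and 2 of Lemma 5 refute both (c) and (d). ∎

### 4.3 Larger Working Sets

*Proof of Theorem 4.* Let $V$ be a two-dimensional section with four pairwise independent forms. Let $S$ be the set of indices whose forms do not vanish on $V$, and let $T$ be its complement. Then $V=\{w\in W:w_T=0\}$, and $T\ne\emptyset$ because $\delta\ge3$.

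The space $\{w_T:w\in W\}$ is spanned by its non-zero vectors of minimal support. If each of them had a preimage in $W$ vanishing on $S$, then $A$ would be separable. Choose one that has no such preimage, and let $z\in W$ be any preimage of it. By minimality,
$$V'=V+\mathbb Rz$$
consists of all vectors of $W$ supported in $S\cup\operatorname{supp}z$. By the choice of $z$, no non-zero vector of $V'$ vanishes on $S$.

Consider the four circuits spanning the kernels of the four forms on $V$. Call such a circuit *exposed* if some non-zero vector of $V'$ vanishes on its support. At most one of them is exposed. Suppose that two were, say $g$ and $h$. The indices of the other two forms lie in both supports, and the common kernel of these forms on $V'$ is a line. This line would vanish on $\operatorname{supp}g\cup\operatorname{supp}h=S$, which is impossible.

In the proof of Theorem 1 (I), we may include the exposed line, if there is one, among the two neighbouring lines that define $Z$. Then neither marked circuit is exposed.

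Fix all variables outside $S\cup\operatorname{supp}z$ by $l_i=u_i=0$, and carry out the construction of Lemma 5 with $V'$ in place of $W$. Since $\dim V'=3>|Z|$, it yields a run with a non-optimal limit. Every feasible circuit lies in $V'$, so its support meets the supports of both marked circuits. Hence $p$-fold selection always stops after its first circuit, and produces the same run. ∎

### 4.4 Representatives Defined by a Norm

We use the following result [11, Theorem 8.4]. *Consider a linear objective $\bar c^\top x$ on the feasible region of (1), with a real matrix $A$. Repeated maximal steps along feasible circuits that maximize $-\bar c^\top g/\|g\|_1$ reach an optimal solution after finitely many steps.*

*Proof of Theorem 5.* Let $N$ be the 1-norm. By (2), it suffices to exclude an infinite run with $\inf_k\sigma_{G_N}(x^k)>0$. Apply Lemma 1 to such a run. Since $G_N$ is finite and $\nabla f(x^k)\to\bar c$, every late direction $g^k$ maximizes $-\bar c^\top g$ among the $g\in G_N$ feasible at $x^k$. Together with (Z1), this contradicts the quoted result.

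Now suppose that $N$ is not a multiple of the 1-norm. Let $\mathbf 1_j$ be the vector of $j$ ones. There is a $j$ with $N(\mathbf 1_{2j})<2N(\mathbf 1_j)$. Otherwise $N(\mathbf 1_j)=jN(e_1)$ for every power of two $j$. Averaging the cyclic shifts of $|x|\in\mathbb R^j$ would give $N(x)\ge\|x\|_1N(e_1)$, and the triangle inequality gives the reverse bound.

Scale $N$ so that $N(\mathbf 1_j)=1$. Symmetric norms are monotone in the absolute values of the entries, so $\beta=2/N(\mathbf 1_{2j})$ lies in $(1,2]$. Fix $0<\theta<\beta-1$. For a small $\varepsilon>0$, let $W$ consist of the vectors
$$X(a,b,z)=\big(a\mathbf 1_j,\ \ b\mathbf 1_j,\ \ \varepsilon\,(z-a,\ z+a,\ z-b,\ z+b,\ z-\theta a,\ -z-\theta a)\big),$$
and choose $A$ with $\ker A=W$. Put $d=0$. The last two variables have bounds $[0,1]$, and all others have bounds $[-1,1]$. Let $f(x)=\frac12\|x\|^2+c^\top x$, where $c^\top X(a,b,z)=-a-b$.

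A circuit annihilates two of the eight forms
$$a,\qquad b,\qquad z\pm a,\qquad z\pm\theta a,\qquad z\pm b .$$
Hence it satisfies $ab=0$, or $|b|=\theta|a|$, or $|a|=|b|=|z|$. Also $N(X(a,b,z))\ge\max\{|a|,|b|\}$. It follows that
$$|c^\top g|/N(g)\le1+\theta$$
for every circuit $g$ other than the multiples of the two circuits $g^\pm=X(1,1,\pm1)$. For these two, $-c^\top g^\pm/N(g^\pm)$ tends to $\beta>1+\theta$ as $\varepsilon\to0$.

Fix $\varepsilon$ so small that both quotients exceed $1+\theta$. Near the origin, $f$ then decreases along $g^+$ and $g^-$, and one of them is selected whenever one of them is feasible.

The last two entries of $g^+$ are $\varepsilon(1-\theta,\,-1-\theta)$. Those of $g^-$ are the same in reverse order. Start at $X(-t,-t,-\theta t)$ with small $t>0$. Its last two entries are $\varepsilon(0,2\theta t)$, so $g^+$ is feasible and $g^-$ is not. The step ends at
$$X(-t',-t',\theta t'),\qquad t'=\frac{1-\theta}{1+\theta}\,t .$$
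There the roles of $g^+$ and $g^-$ are exchanged. The run alternates between the two directions and tends to $0$. But $X(0,1,0)$ is a feasible descent direction at $0$, so the limit is not optimal. ∎

For every $\ell_r$-norm with $1<r\le\infty$ we may take $j=1$. The example then has eight variables and five equations, and its circuits are exactly the non-zero kernel vectors with at most six non-zero entries.

Two familiar rules therefore fail when they are extended directly to several equations. The first is Joachims' rule [1, 3] with working set size six, which minimizes $\nabla f(x)^\top g$ over feasible directions with $\|g\|_\infty\le1$ and at most six non-zero entries. The second maximizes the second order score $v(x,g)^2/g^\top Qg$ of [16] over all violating circuits. When $Q$ is the identity, this is gradient selection in the Euclidean norm.

## 5 Final remarks and open problems

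Decomposability by pairing was introduced as a condition under which optimality can be tested on pairs. Theorems 2 and 3 show that it also governs the behaviour of the algorithm when circuits of any size are available. Up to tied variables, it is exactly the condition under which the stopping rule is met for every choice of representatives. From four degrees of freedom on, it is also exactly the condition for convergence.

Two questions remain open. We have not classified the safe matrices for $p$-fold selection with $p\ge2$, since Theorem 4 says nothing about regular or separable ones. Also, for a fixed unsafe matrix, we have no description of all systems $G$ for which gradient selection converges.
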